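# Simultaneous improvement in estimating the inverse scatter matrix under all Efron-Morris type losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a Wishart matrix $\mathcal W_p(n,\Sigma)$, invertible or singular, with $\min(n,p)\ge2$, and let $S^+$ be its Moore-Penrose inverse. We ask when a single estimator of $\Sigma^{-1}$ can improve on $aS^+$, $a>0$, under all the losses $\mathrm{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\}$, $k=0,1,2,\dots$, for which $S^+$ has finite risk. We prove that this is possible if and only if $a\le n+p+1$. Above this threshold, $aS^+$ is inadmissible under each of these losses, yet no estimator improves on it under all of them. Up to and including the threshold, we give explicit improved estimators. The construction extends to scale mixtures of Wishart matrices whose mixing distribution is known and has finite moments of all orders $\ge-2$.

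*AMS 2010 subject classifications:* 62H12, 62C15, 62F10.

*Key words and phrases:* Precision matrix, scale mixtures of Wisharts, simultaneous domination, admissibility, Stein-Haff identity, zonal polynomials.

## 1 Introduction

The multiples of an inverse Wishart matrix are known to be improvable as estimators of a precision matrix. See Efron and Morris [10], Haff [12], Dey [8] and Tsukuma and Konno [19] for the invertible case, Kubokawa and Srivastava [15] and Chételat and Wells [6] for singular cases, and Fourdrinier, Mezoued and Wells [11] for elliptical models. The recommended correction usually depends on the loss.

We work in the framework of Boukehil, Fourdrinier, Mezoued and Strawderman [3]. One observes
$$S=V\tilde S,\qquad \tilde S\sim\mathcal W_p(n,\Sigma),\tag{1.1}$$
where $\Sigma$ is positive definite and $V>0$ is independent of $\tilde S$, with a known distribution. We assume that $\mu_j=E[V^j]<\infty$ for all integers $j\ge-2$. The Wishart case is $V=1$. Estimators are symmetric matrix functions of $S$, evaluated under the losses
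$$L_k(\Sigma^{-1},\hat\Sigma^{-1})=\mathrm{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\},\qquad k=0,1,2,\dots,\tag{1.2}$$
with risks $R_k$. The reference estimators are $aS^+$, $a>0$. Their risk is finite when $k$ belongs to
$$\mathcal K=\{k\ge0:\ |n-p|+2k>3\}.$$

The losses $L_0,L_1,L_2$ appear in [10, 12, 15], and the whole family is studied in [3], one loss at a time. It is shown there that a best constant $a$ exists for $k=1,2,3$, equal to $(\mu_2/\mu_1)(n+p+1)$ when $k=3$. The best multiple is improved in [3] for $k=1,2$, while the estimators considered there give no improvement on it for $k=3$.

A statistician will seldom have a reason to prefer one exponent $k$, which suggests the following question. Say that $aS^+$ is *simultaneously improvable* if one estimator improves on it under $L_k$ for every $k\in\mathcal K$. For which $a$ is this so? In the Wishart case with $n\wedge p\ge2$, we prove that
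$$aS^+\text{ is simultaneously improvable}\iff a\le n+p+1.\tag{1.3}$$
Thus the last simultaneously improvable multiple is the best multiple for $L_3$. The negative half of (1.3) holds against all estimators, with no assumption of invariance or smoothness.

Domination under a class of losses was studied for location parameters by Brown [4], Hwang [14], and Brown and Hwang [5]. The last paper also exhibits an inadmissible estimator which cannot be improved under a whole class. For independent gamma variables, Berger [1] and Das Gupta [7] examined how improved estimators depend on the weights of a quadratic loss. In (1.2) the weights depend on the data, and we know of no earlier necessary condition for simultaneous improvement under this family.

Section 2 gives the risk difference for orthogonally invariant estimators. Section 3 constructs improved estimators under Model (1.1), and Section 4 proves the converse in the Wishart case. Section 5 contains examples and Section 6 some remarks. The main technical lemma is proved in the Appendix.

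## 2 An expression for the risk difference

Put $q=n\wedge p$ and $\Omega=\Sigma^{-1}$. Write $S=\sum_{i=1}^q l_ih_ih_i^\top$, with $l_1>\dots>l_q>0$ and orthonormal $h_i$, and set $z_i=l_i\,h_i^\top\Omega h_i$. We index the losses by $j=k-2$.

For functions $\phi_i$ of $l=(l_1,\dots,l_q)$, consider
$$\hat\Sigma^{-1}_\phi=aS^++\sum_{i=1}^q\frac{\phi_i(l)}{l_i}\,h_ih_i^\top.\tag{2.1}$$
Expanding the square in (1.2) gives
$$\Delta_k:=R_k(\Omega,\hat\Sigma_\phi^{-1})-R_k(\Omega,aS^+)=Q_j(\Omega)-2\Lambda_j(\Omega),\tag{2.2}$$
where
$$Q_j(\Omega)=E\Big[\sum_i l_i^j\phi_i^2\Big],\qquad \Lambda_j(\Omega)=E\Big[\sum_i l_i^j\phi_i\,(z_i-a)\Big].$$
Both depend on $\Omega$ only through its eigenvalues. Define also
$$\rho_j=\frac{\mu_{j+1}}{\mu_j},\qquad \kappa_j=\frac12\Big(\frac a{\rho_j}-n-p+1\Big).$$
Moments are log-convex, so $\rho_j$ is nondecreasing in $j$. Hence $\kappa_j$ is nonincreasing, with a finite limit $\kappa_\infty$.

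The next lemma is the Stein-Haff identity [13] in its eigenvalue form (see [18, 15]).

**Lemma 2.1.** *Under Model (1.1), let $k\in\mathcal K$ and $\phi=c\varphi$. Assume that $\varphi$ is homogeneous of degree $0$ and continuously differentiable, with $\varphi_i$ and $l_i\,\partial\varphi_i/\partial l_i$ bounded. Then*
$$\Delta_k=\mu_j\,\tilde E\Big[c^2\sum_i l_i^j\varphi_i^2-4c\rho_jU_j\Big],\tag{2.3}$$
*where $\tilde E$ is the expectation under $\mathcal W_p(n,\Sigma)$ and*
$$U_j=\sum_i l_i^j\Big[\Big(j-\kappa_j+\sum_{u\ne i}\frac{l_u}{l_i-l_u}\Big)\varphi_i+l_i\frac{\partial\varphi_i}{\partial l_i}\Big].$$

*Proof.* By homogeneity,
$$\Delta_k=\mu_j\tilde E\Big[c^2\sum_i l_i^j\varphi_i^2-2c\rho_j\sum_i l_i^j\varphi_i(z_i-a/\rho_j)\Big].$$
With respect to Lebesgue measure times the uniform measure, the Wishart density of $(l,h_1,\dots,h_q)$ is proportional to
$$\prod_i l_i^{(|n-p|-1)/2}\prod_{i<u}(l_i-l_u)\,\exp\Big(-\frac12\sum_i z_i\Big)$$
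(see [17, 20]). Multiplying the exponential by $z_i$ amounts to applying $-2l_i\,\partial/\partial l_i$ to it. Integration by parts gives
$$\tilde E[l_i^j\varphi_iz_i]=2\tilde E\Big[\frac{\partial(l_i^{j+1}\varphi_i)}{\partial l_i}+l_i^j\varphi_i\Big(\frac{|n-p|-1}2+\sum_{u\neq i}\frac{l_i}{l_i-l_u}\Big)\Big].$$
The boundary terms vanish at $l_i=l_u$ because the density does, and at $l_q=0$ because $k\in\mathcal K$. Summing over $i$ and using $n+p-|n-p|=2q$ gives (2.3). $\square$

## 3 Simultaneously improved estimators

Let $q\ge2$ and $\tau=l_1/l_q$. We correct only the two extreme eigenvalues, taking
$$\varphi_1=A\tau^{-\gamma},\qquad \varphi_q=-B\tau^{-\gamma'},\qquad \varphi_i=0\quad(1<i<q),\tag{3.1}$$
with $A,B\ge0$. The choice of $\varphi$, and of a constant $\theta>0$, is as follows.

| Case | Condition | $\varphi_1$ | $\varphi_q$ | $\theta$ |
|---|---|---|---|---|
| (i) | $\kappa_{-2}<-q$ | $1$ | $0$ | $-2-\kappa_{-2}$ |
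| (ii) | $\kappa_{-1}\le-q\le\kappa_{-2}$ | $1+b'$ | $-1/\tau$ | $b'/5$ |
| (iii) | $-q<\kappa_{-1}$ and $\kappa_1<1$ | $1$ | $-1$ | $\frac12\min(1,\,1-\kappa_1,\,q+\kappa_{-1})$ |
| (iv) | $\kappa_2\le1\le\kappa_1$ | $1/\tau$ | $-(1+b)$ | $b/5$ |

Here $b'=(1+q+\kappa_{-2})^{-1/2}$ and $b=(2-\kappa_\infty)^{-1/2}$. Each lies in $(0,1]$ in the case where it is used.

**Theorem 3.1.** *Under Model (1.1), assume that $n\wedge p\ge2$ and*
$$0<a\le\frac{\mu_3}{\mu_2}(n+p+1).$$
*Then one of the cases (i)–(iv) holds. With the corresponding $\varphi$ and $\theta$, and for $0<c<4\theta\rho_{-2}$, the estimator $\hat\Sigma^{-1}_{c\varphi}$ has strictly smaller risk than $aS^+$ for every $\Sigma$ and every $k\in\mathcal K$.*

*Proof.* The bound on $a$ says that $\kappa_2\le1$, so the four cases are exhaustive. By (2.3), it suffices to show that $U_j\ge\theta\sum_il_i^j\varphi_i^2$ for all $j\ge-2$. We have
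$$\sum_{u>1}\frac{l_u}{l_1-l_u}\ge\frac1{\tau-1},\qquad -\sum_{u<q}\frac{l_u}{l_q-l_u}\ge q-1+\frac1{\tau-1}.$$
After division by $l_q^j$, it is therefore enough that
$$A\tau^{j-\gamma}\Big(j-\kappa_j-\gamma+\frac1{\tau-1}\Big)+B\tau^{-\gamma'}\Big(\kappa_j+q-1-j-\gamma'+\frac1{\tau-1}\Big)\ge\theta\big(A^2\tau^{j-2\gamma}+B^2\tau^{-2\gamma'}\big).\tag{3.2}$$
Dividing by $\tau^j$ shows that (3.2) is unchanged by the substitution
$$(j,\kappa_j,A,\gamma,B,\gamma')\mapsto(-j,\,1-q-\kappa_j,\,B,\gamma',A,\gamma).\tag{3.3}$$

*Case (i).* Here $B=0$ and $j-\kappa_j\ge-2-\kappa_{-2}=\theta$.

*Case (iii).* The left side of (3.2) is at least $(j-\kappa_j)(\tau^j-1)+q-1$, and the right side is $\theta(\tau^j+1)$. This settles $j=0$. For $j\ge1$ the left side is at least $\min(1,1-\kappa_1)\tau^j$, which suffices. The values $j\le-1$ follow by (3.3).

*Case (iv).* Put $y=\tau^{j-1}$ and $d=j-1-\kappa_j$. As $q\ge2$, it suffices that
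$$d\,(y-B)+\frac{y+B}{\tau-1}\ge\frac b5\,(\tau^{j-2}+B^2),\qquad B=1+b\le2.\tag{3.4}$$
If $j\le1$, then $d\le-1$ and $y\le1$. The left side is at least $b$ and the right side is at most $b$.

If $j\ge2$, then $0\le d\le(j-1)(2-\kappa_\infty)=(j-1)/b^2$. The right side of (3.4) is at most $\tau^{j-2}\le(y-1)/(\tau-1)$. It remains to check that $d(B-y)\le2/(\tau-1)$. This is clear when $y\ge B$. When $y<B$, we have $\tau-1\le(y-1)/(j-1)\le b/(j-1)$, so that
$$d(B-y)\le db\le\frac{j-1}b\le\frac1{\tau-1}.$$

*Case (ii)* is the image of Case (iv) under (3.3), with $1-q-\kappa_{-2}$ in the role of $\kappa_\infty$. $\square$

## 4 Reference estimators which cannot be simultaneously improved

In this section and in the Appendix, $V=1$.

**Theorem 4.1.** *Let $S\sim\mathcal W_p(n,\Sigma)$ with $n,p\ge1$. Let $k_0\ge3$ be an integer and $a>n+p+2k_0-5$. If an estimator satisfies*
$$R_k(\Sigma^{-1},\hat\Sigma^{-1})\le R_k(\Sigma^{-1},aS^+)\quad\text{for all }\Sigma\text{ and all }k\ge k_0,\tag{4.1}$$
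*then $\hat\Sigma^{-1}S=aS^+S$ almost surely. In particular, it has the same risk as $aS^+$ for every $k\ge1$, and it equals $aS^{-1}$ when $n\ge p$.*

Taking $k_0=3$ and using Theorem 3.1, we obtain the answer to our question.

**Corollary 4.1.** *In the Wishart case with $n\wedge p\ge2$ and $a>0$, the estimator $aS^+$ is simultaneously improvable if and only if $a\le n+p+1$.*

For the proof of Theorem 4.1, put $j_0=k_0-2$ and $\kappa=(a-n-p+1)/2$. The assumption reads
$$\kappa>j_0\ge1.$$
Let $\mathcal D$ be the set of measurable $\phi$ such that $Q_j(\Omega)<\infty$ and $Q_j(\Omega)\le2\Lambda_j(\Omega)$ for all $\Omega$ and all $j\ge j_0$. The main task is to show that $\mathcal D=\{0\}$.

Let $\omega_1\le\dots\le\omega_p$ be the eigenvalues of $\Omega$. A priori, $\Lambda_j$ is at most of order $\omega_1^{-j}$. We show that $\omega_1$ can be replaced by $\omega_2$, then by $\omega_3$, and so on, and that the last step forces $\phi=0$. The letter $C$ denotes constants which depend neither on $\Omega$ nor on $\phi$.

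**Lemma 4.1.** *Let $\phi\in\mathcal D$ and $j\ge j_0$.*

*(a) $0\le\Lambda_j\le E\big[\sum_il_i^j|\phi_i|(z_i+a)\big]\le C\omega_1^{-j}$, and $\Lambda_j\le C\,Q_{2j}^{1/2}$.*

*(b) If $\Omega'\le\Omega$ in the positive semidefinite order, then $|\Omega'|^{n/2}Q_j(\Omega)\le|\Omega|^{n/2}Q_j(\Omega')$.*

*(c) For $\sigma>0$, the function $\phi^\sigma(l)=\phi(\sigma l)$ is in $\mathcal D$, and $Q_j(\Omega;\phi)=\sigma^jQ_j(\sigma\Omega;\phi^\sigma)$.*

*(d) If $\pi$ is a positive measure and $\int\Lambda_j\,d\pi$ is finite for each element of $\mathcal D$, then it is bounded on $\mathcal D$.*

*Proof.* We have $z_i\ge0$, $\sum_iz_i=\mathrm{tr}\{\Omega S\}\sim\chi^2_{np}$ and $l_i\le\omega_1^{-1}\mathrm{tr}\{\Omega S\}$. By the Cauchy-Schwarz inequality, the expectation in (a) is at most $CQ_{2j}^{1/2}$, and also at most $CQ_j^{1/2}\omega_1^{-j/2}$. Since $Q_j\le2\Lambda_j$, the second bound gives $Q_j\le C\omega_1^{-j}$, and (a) follows.

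Write $S=X^\top X$, where the $n\times p$ matrix $X$ has density $|\Omega|^{n/2}e^{-\mathrm{tr}\{\Omega S\}/2}$ with respect to a multiple $dX$ of Lebesgue measure. Comparing densities gives (b), and rescaling $X$ gives (c).

If (d) fails, choose $\phi^{(u)}\in\mathcal D$ with integral at least $2^u$, for $u\ge1$. By (a), the series $\sum_u2^{-u}\phi^{(u)}$ converges in each of the norms $Q_j(\Omega)^{1/2}$. As $Q_j$ is convex and $\Lambda_j$ is linear in $\phi$, its sum is in $\mathcal D$. Its integral is infinite, a contradiction. $\square$

As in Blyth's method [2], we integrate against priors. For $\alpha<\kappa$, define the finite measure
$$\pi_\alpha(d\Omega)=|\Omega|^{\kappa-\alpha-1}e^{-\mathrm{tr}\{\Omega\}/2}\,d\Omega.$$
Since $\omega_1^{-1}\le\omega_p^{p-1}/|\Omega|$, we have
$$\int\omega_1^{-y}(1+\omega_p)^{y'}\,d\pi_\alpha<\infty\qquad\text{for }y,y'\ge0\text{ and }\alpha+y<\kappa.\tag{4.2}$$

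For $1\le r\le p$, consider the following statement.

> $(H_r)$: for all $j\ge j_0$ and $\varepsilon>0$, there is $C$ such that $\Lambda_j(\Omega)\le C\,\omega_r^{-j}(\omega_p/\omega_1)^\varepsilon$ for all $\Omega$ and all $\phi\in\mathcal D$.

Lemma 4.1(a) gives $(H_1)$. For fixed $r$, put $\varpi=\omega_{r+1}\cdots\omega_p$. When $r=p$, we use the conventions $\varpi=1$ and $\omega_{p+1}=1$. For an integer $J\ge j_0$, consider also the next statement.

> $(F_{J,\alpha})$: for each integer $t\ge0$ and all sufficiently large integers $s$, we have $\int\Lambda_{J+t}\,\omega_r^t\,\varpi^s\,d\pi_\alpha<\infty$ for all $\phi\in\mathcal D$.

The following lemma links the different losses. It is proved in the Appendix.

**Lemma 4.2.** *Assume $(H_r)$. If $(F_{J,\alpha_0})$ holds for some $\alpha_0\in(0,\kappa)$, then $(F_{J,\alpha})$ holds for all $\alpha<\kappa$.*

*Proof of Theorem 4.1.* Fix $\alpha_0\in(0,\kappa-j_0)$. In Steps 1 to 3, we assume $(H_r)$ for some $r\le p$.

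*Step 1: $(F_{J,\alpha_0})$ holds for every $J\ge j_0$.* By $(H_r)$, we have $\Lambda_{j_0+t}\,\omega_r^t\le C\omega_1^{-j_0-\varepsilon}\omega_p^\varepsilon$. So (4.2) gives the case $J=j_0$.

Suppose that $(F_{J,\alpha_0})$ holds. Since $\alpha_0+1<\kappa$, Lemma 4.2 gives $(F_{J,\alpha_0+1})$. Using it with $t+1$ and $s+1$, we get, for large $s$,
$$\int\Lambda_{J+1+t}\,\frac{\omega_r^t\,\varpi^s}{\omega_1\cdots\omega_{r-1}}\,d\pi_{\alpha_0}<\infty.$$
On $\{\omega_r\le1\}$ the denominator is at most $1$. On $\{\omega_r>1\}$ the function $\Lambda_{J+1+t}\,\omega_r^t\varpi^s$ is integrable by $(H_r)$ and (4.2). This proves $(F_{J+1,\alpha_0})$.

*Step 2: a pointwise bound.* By Step 1 and Lemma 4.1(d), for each $J$ there is $s$ such that $\int Q_J\varpi^s\,d\pi_{\alpha_0}\le C$ on $\mathcal D$. Let $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_p)$ with $\omega_{r+1}\ge1$. Put $u=\min(1,\omega_1)$ and $\Omega_u=\mathrm{diag}(uI_r,I_{p-r})$, so that $\Omega_u\le\Omega$.

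On $\mathcal B=\{\Omega':\Omega_u/2\le\Omega'\le\Omega_u\}$ we have $\varpi(\Omega')\ge2^{-p}$. The substitution $\Omega'=\Omega_u^{1/2}\,\Omega''\,\Omega_u^{1/2}$ gives
$$\int_{\mathcal B}|\Omega'|^{n/2}\varpi(\Omega')^s\,\pi_{\alpha_0}(d\Omega')\ge C^{-1}|\Omega_u|^{a/2-\alpha_0}\ge C^{-1}u^{pa/2}.$$
Integrating Lemma 4.1(b) over $\mathcal B$ against $\varpi^s\,d\pi_{\alpha_0}$, we obtain
$$Q_J(\Omega)\le C\,|\Omega|^{n/2}\min(1,\omega_1)^{-pa/2}\qquad\text{when }\omega_{r+1}\ge1.\tag{4.3}$$
The constant depends on $J$, but the exponents do not.

*Step 3: $\mathcal D=\{0\}$.* Suppose that $r<p$. Rescale to $\omega_{r+1}=1$ by Lemma 4.1(c). Since $a>n$, (4.3) gives, for all $\Omega$,
$$Q_J(\Omega)\le C\,\omega_{r+1}^{-J}(\omega_p/\omega_1)^{pa/2}.$$
Iterating the inequalities $\Lambda_j\le CQ_{2j}^{1/2}$ and $Q_{2j}\le2\Lambda_{2j}$ gives, for every $h\ge1$,
$$\Lambda_j\le C\,(Q_{2^hj})^{2^{-h}}\le C\,\omega_{r+1}^{-j}(\omega_p/\omega_1)^{2^{-h}pa/2}.$$
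This is $(H_{r+1})$. By induction, $(H_p)$ holds.

For $r=p$, (4.3) and Lemma 4.1(c) give
$$Q_J(I_p;\phi)=\sigma^JQ_J(\sigma I_p;\phi^\sigma)\le C\sigma^{J-pa/2},\qquad0<\sigma\le1.$$
Taking $J>pa/2$ and letting $\sigma\to0$ shows that $\phi=0$ almost everywhere.

*Step 4: arbitrary estimators.* Let $\hat\Sigma^{-1}=aS^++G$ satisfy (4.1). Then $E[\mathrm{tr}\{G^2S^k\}]<\infty$ for $k\ge k_0$. Put $\Pi=I_p-SS^+$. Subtracting $\Pi G\Pi$ from $G$ changes neither $GS$ nor the losses with $k\ge1$, so we may assume that $\Pi G\Pi=0$. Then $\mathrm{tr}\{G^2\}\le2l_q^{-k}\mathrm{tr}\{G^2S^k\}$, and the Haar average
$$\bar G(S)=\int\Gamma^\top G(\Gamma S\Gamma^\top)\Gamma\,d\Gamma$$
over the orthogonal group exists for almost every $S$.

By convexity and orthogonal invariance of the losses, $aS^++\bar G$ satisfies (4.1). Moreover, $\bar G$ is orthogonally equivariant, so $\bar G(S)$ commutes with each reflection $I_p-2h_ih_i^\top$. Hence $aS^++\bar G$ has the form (2.1), with $\phi\in\mathcal D$ by (2.2). Step 3 gives $\bar G=0$.

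At $\Sigma=I_p$, the risk difference between $\hat\Sigma^{-1}$ and $aS^+$ is
$$E[\mathrm{tr}\{G^2S^k\}]+2E[\mathrm{tr}\{G(aS^+-I_p)S^k\}].$$
The second term is unchanged when $G$ is replaced by $\bar G$, so it vanishes. By (4.1), $GS=0$ almost surely. $\square$

## 5 Examples

In this section, $n\wedge p\ge2$.

### 5.1 The best multiple for $L_3$

In the Wishart case with $a=n+p+1$, all the $\kappa_j$ equal $1$, and Case (iv) applies with $b=1$. Thus
$$(n+p+1)S^++c\Big(\frac{l_q}{l_1^2}\,h_1h_1^\top-\frac2{l_q}\,h_qh_q^\top\Big),\qquad0<c<\frac45,$$
improves on $(n+p+1)S^+$ under every $L_k$, $k\in\mathcal K$.

Under Model (1.1), we have $\mu_2/\mu_1\le\mu_3/\mu_2$. Hence Theorem 3.1 covers the best multiple for $L_3$, which was not improved in [3], as well as the smaller best multiples for $L_1$ and $L_2$.

### 5.2 Stein type estimators

In the Wishart case with $|n-p|+1\le a\le n+p-1$, Case (iii) applies with $\theta=1/2$. A simultaneous improvement is then
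$$aS^++c\Big(\frac{h_1h_1^\top}{l_1}-\frac{h_qh_q^\top}{l_q}\Big),\qquad0<c<2.$$
Weighting the ordered eigenvalues by different constants is an idea of Stein (see Dey and Srinivasan [9]). One-sided corrections of this kind give the following complement to Theorem 4.1.

**Proposition 5.1.** *Let $S\sim\mathcal W_p(n,\Sigma)$ with $n\wedge p\ge2$, and let $a>0$.*

*(a) For every $k\in\mathcal K$, $aS^+$ is inadmissible under $L_k$.*

*(b) If $k_0\ge3$ and $a<n+p+2k_0-5$, one estimator improves on $aS^+$ under all $L_k$, $k\ge k_0$.*

*Proof.* Take $\gamma=\gamma'=0$ in (3.1). If $j>\kappa$, then (3.2) holds with $(A,B)=(1,0)$ and $\theta=j-\kappa$. If $j\le\kappa$, it holds with $(A,B)=(0,1)$ and $\theta=1$. By (2.3), this proves (a). In (b) we have $j_0>\kappa$, so the first choice works for all $j\ge j_0$ with $\theta=j_0-\kappa$. $\square$

## 6 Concluding remarks

For a Wishart matrix with $n\wedge p\ge2$, simultaneous improvement on $aS^+$ stops exactly at $a=n+p+1$, whether $S$ is invertible or singular. Discarding $L_0$, $L_1$ and $L_2$ does not move this threshold. Keeping only the losses with $k\ge k_0$, for $k_0\ge4$, moves it to $n+p+2k_0-5$; we have not treated the boundary value in that case.

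The converse is proved for the Wishart distribution only. If $V$ is not degenerate, then $\mu_3/\mu_2>\mu_2/\mu_1$, and Theorem 3.1 shows that simultaneous improvement continues strictly beyond the best multiple for $L_3$. The exact range of $a$ for such mixtures remains open.

## Appendix

### A.1 A Landau type lemma

Landau's theorem says that the Laplace transform of a positive measure is singular at its abscissa of convergence [21, Chapter II]. We need the following variant.

**Lemma A.1.** *Let $\xi$ be a positive measure and $Y\ge0$ a measurable function with $\int e^{\alpha Y}d\xi<\infty$ for all real $\alpha<\alpha^*$. Let $f(\alpha,\cdot)$ be measurable functions which, for $\alpha$ in a complex neighbourhood of $\alpha^*$, are holomorphic in $\alpha$, uniformly bounded, and at least $1$ when $\alpha$ is real. If $\int f(\alpha,\cdot)e^{\alpha Y}d\xi$ extends holomorphically to a neighbourhood of $\alpha^*$, then $\int e^{\alpha Y}d\xi<\infty$ for some $\alpha>\alpha^*$.*

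*Proof.* Choose $R$ and $K$ such that $f$ and the extension are holomorphic and bounded by $K$ on $|\alpha-\alpha^*|\le2R$. Put $y=R/(2K+1)$, $\alpha_1=\alpha^*-y/2$ and $I_N=\int Y^Ne^{\alpha_1Y}d\xi/N!<\infty$. Comparing Taylor coefficients at $\alpha_1$ and using Cauchy's estimates gives
$$I_N\le KR^{-N}+K\sum_{u=1}^NR^{-u}I_{N-u}.$$
Since $K\sum_{u\ge1}(y/R)^u=1/2$, the partial sums of $\sum_NI_Ny^N$ are at most $2K/(1-y/R)$. The sum of this series is $\int e^{(\alpha_1+y)Y}d\xi$, and $\alpha_1+y>\alpha^*$. $\square$

### A.2 A family of signed priors

For a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_p\ge0)$, let $M_\lambda$ be the monomial symmetric polynomial and $\mathcal C_\lambda$ the zonal polynomial. Let $e_u$ be the elementary symmetric polynomials. A symmetric polynomial of a matrix is evaluated at its eigenvalues. We use three standard facts.

1. $\mathcal C_\lambda$ is a nonnegative combination of the $M_{\lambda'}$ with $\lambda'\le\lambda$ in the dominance order, and the coefficient of $M_\lambda$ is positive.
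2. A product of elementary symmetric polynomials is a nonnegative combination of zonal polynomials (Pieri's rule).
3. For positive definite $W$ and $\mathrm{Re}\,\nu>(p-1)/2$,
$$\int e^{-\mathrm{tr}\{\Omega W^{-1}\}/2}|\Omega|^{\nu-(p+1)/2}\mathcal C_\lambda(\Omega)\,d\Omega=N_\lambda(\nu)\,|W|^\nu\,\mathcal C_\lambda(W),$$
where $N_\lambda(\nu)=2^{p\nu+|\lambda|}\pi^{p(p-1)/4}\prod_{i=1}^p\Gamma\big(\nu+\lambda_i-\frac{i-1}2\big)$.

For the first two, see Macdonald [16, Chapter VI, Sections 6, 7 and 10]. The third is in Muirhead [17, Theorem 7.2.7].

Let $\alpha$ be complex with $\mathrm{Re}\,\alpha<\kappa$, and put $\nu=a/2-\alpha$. Then $\mathrm{Re}\,\nu>(n+p-1)/2$. Define a linear map on symmetric polynomials by $\mathcal C_\lambda^\sharp=\mathcal C_\lambda/N_\lambda(\nu)$; it depends holomorphically on $\alpha$. With $W=(I_p+S)^{-1}$, Fact 3 gives, for every symmetric polynomial $T$,
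$$\int|\Omega|^{n/2}e^{-\mathrm{tr}\{\Omega S\}/2}\,T^\sharp(\Omega)\,\pi_\alpha(d\Omega)=|W|^\nu\,T(W).\tag{A.1}$$
The eigenvalues of $W$ are $w_i=1/(1+l_i)$ for $i\le q$, and $w_i=1$ for $i>q$.

Write $\omega^\lambda=\omega_p^{\lambda_1}\omega_{p-1}^{\lambda_2}\cdots\omega_1^{\lambda_p}$. If $\lambda'\le\lambda$, then
$$\omega^{\lambda'}=\omega^\lambda\prod_{i<p}(\omega_i/\omega_{i+1})^{n_i},\tag{A.2}$$
where $n_i\ge0$ is the sum of the last $i$ parts of $\lambda'$ minus that of $\lambda$. By Fact 1, it follows that, locally uniformly in $\alpha$,
$$|M_\lambda^\sharp(\Omega)|\le C\,\omega^\lambda.\tag{A.3}$$

Fix $1\le r\le p$ and integers $m>\kappa$ and $s\ge2rm$. Put $\beta=\alpha/m$ and
$$g(x,w)=1-w+(xw+w-1)\Big(\beta+w+\frac{\nu w}m\Big).$$
For $w=1/(1+l)$, at the point $x=l$, we have $g=1-w$ and $l\,\partial g/\partial l=-(\beta+\nu w/m)\,g$. Since $a-2\nu(1-w)-2(\alpha+\nu w)=0$, this gives
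$$\Big(a+2l\frac\partial{\partial l}\Big)\big[w^\nu g(x,w)^m\big]\Big|_{x=l}=0.\tag{A.4}$$
This identity is what makes the losses cancel against one another.

Define symmetric polynomials $P_t$, whose coefficients are polynomials in $\alpha$, by
$$\sum_{t=0}^{rm}x^tP_t(w_1,\dots,w_p)=\sum_{|\mathcal I|=r}\ \prod_{u\in\mathcal I}g(x,w_u)^m\prod_{u\notin\mathcal I}w_u^s,\tag{A.5}$$
where $\mathcal I$ runs over subsets of $\{1,\dots,p\}$.

Let $\lambda(t)$ be the partition whose first $p-r$ parts equal $s$ and whose last $r$ parts have the form $(m,\dots,m,t',0,\dots,0)$, with $0\le t'\le m$ and sum $t$. Put $v_t=\omega^{\lambda(t)}$. Thus $v_t$ is the largest of the numbers $\varpi^s\prod_{i\le r}\omega_i^{t_i}$ with $0\le t_i\le m$ and $\sum_i t_i=t$. In particular,
$$v_t\le\omega_r^t\varpi^s,\quad\text{with equality when }t\le m.\tag{A.6}$$
Finally, let $\eta=\omega_r/\min(1,\omega_{r+1})$.

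**Lemma A.2.** *(a) Locally uniformly in $\alpha$, $|P_t^\sharp(\Omega)|\le C\,v_t\,(1+\omega_r)^{2rm}$.*

*(b) For each compact interval in $(0,\kappa)$, there are $c_0>0$ and $\delta\in(0,1]$ such that $P_t^\sharp(\Omega)\ge c_0v_t$ whenever $\alpha$ is in this interval and $\eta\le\delta$.*

*Proof.* As a polynomial in $xw$ and $w$, $g$ equals $1-\beta+\beta xw$ plus a multiple of $w$. Its degree in $xw$ is one and its total degree is at most two. Since $2m\le s$, every $M_\lambda$ occurring in $P_t$ therefore has
$$\omega^\lambda=\varpi^s\prod_{i\le r}\omega_i^{t_i+d_i}\le v_t\,\omega_r^{d_1+\dots+d_r},$$
with $0\le t_i\le m$, $\sum_it_i=t$ and $0\le d_i\le2m$. With (A.3), this proves (a).

Let $P_t^0$ be obtained by replacing $g$ with $1-\beta+\beta xw$ in (A.5). It collects the terms in which all $d_i$ vanish. Hence $|(P_t-P_t^0)^\sharp|\le C\eta v_t$ when $\eta\le1$.

Let $Z_t$ be the coefficient of $x^t$ in
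$$e_{p-r}^{\,s-m}\Big(\sum_{u=0}^r(1-\beta)^{r-u}(\beta x)^ue_{p-r+u}\Big)^m.$$
If $r=p$, then $Z_t=P_t^0$. If $r<p$, both $Z_t$ and $P_t^0$ are combinations of the $M_\lambda$ with $\lambda\le\lambda(t)$. In both, the terms of lowest degree in $(w_1,\dots,w_r)$ have degree $t$, and their sum is the coefficient of $x^t$ in
$$(w_{r+1}\cdots w_p)^s\prod_{i\le r}(1-\beta+\beta xw_i)^m.$$
So, for every $M_\lambda$ occurring in $P_t^0-Z_t$, the last $r$ parts of $\lambda$ have sum greater than $t$. By (A.2) and (A.3),
$$|(P_t^0-Z_t)^\sharp|\le Cv_t\,\omega_r/\omega_{r+1}\le C\eta v_t.$$

For $\alpha$ in the given interval, $\beta$ stays in a compact subset of $(0,1)$. By Fact 2, $Z_t$ is a nonnegative combination of zonal polynomials. It has nonnegative monomial coefficients, and that of $M_{\lambda(t)}$ is bounded away from zero. As the $N_\lambda(\nu)$ are positive, we get $Z_t^\sharp\ge C^{-1}Z_t\ge2c_0v_t$ for some $c_0>0$. Part (b) follows on taking $\delta$ small. $\square$

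### A.3 Proof of Lemma 4.2

Fix an integer $m>\kappa$. Let $s\ge2(rm+J)$ be any integer large enough for the integrals in $(F_{J,\alpha_0})$ to be finite for all $t\le rm$. Fix $\phi\in\mathcal D$. We shall prove that
$$\sum_{t=0}^{rm}\int\Lambda_{J+t}\,v_t\,d\pi_\alpha<\infty\qquad\text{for all }\alpha<\kappa.\tag{A.7}$$
Since $m$ is arbitrarily large, (A.6) then gives the lemma.

*Localization.* For $\delta\in(0,1]$, let $\mathcal R=\{\eta\le\delta,\ |\Omega|\le1\}$. Outside $\mathcal R$, for every $\varepsilon>0$ and $t\le rm$,
$$\Lambda_{J+t}\,\varpi^s\le C\,\omega_1^{-\varepsilon}(1+\omega_p)^{C}.$$
If $|\Omega|>1$, this follows from Lemma 4.1(a) and $\omega_1^{-1}\le\omega_p^{p-1}$. If $\eta>\delta$, it follows from $(H_r)$, from $\omega_r^{-1}\le\delta^{-1}\max(1,\omega_{r+1}^{-1})$ and from $s\ge J+t$. By (4.2) and Lemma A.2(a), the integrals of $\Lambda_{J+t}v_t$ and $\Lambda_{J+t}P_t^\sharp$ against $\pi_\alpha$ outside $\mathcal R$ converge and are holomorphic for $\mathrm{Re}\,\alpha<\kappa$.

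On $\mathcal R$, the measure $\pi_\alpha$ increases with real $\alpha$. By (A.6), the sum in (A.7) is finite at $\alpha_0$. So if (A.7) fails, there is $\alpha^*\in[\alpha_0,\kappa)$ such that the sum is finite for $\alpha<\alpha^*$ and infinite for $\alpha^*<\alpha<\kappa$. Assume this. Choose $c_0$ and $\delta$ by Lemma A.2(b), for an interval containing $\alpha^*$ in its interior.

*An identity between the losses.* Differentiate (A.1) in $l_i$ with the eigenvectors fixed. If $\mathrm{Re}\,\alpha<\kappa-j$, Fubini's theorem applies by Lemma 4.1(a) and (4.2), and gives
$$\int\Lambda_j\,T^\sharp\,d\pi_\alpha=-\int\sum_{i\le q}l_i^j\phi_i\Big(a+2l_i\frac\partial{\partial l_i}\Big)\big[|W|^\nu T(W)\big]\,dX.$$
Take $j=J+t$ and $T=P_t$, and sum over $t$. This sets $x=l_i$ in (A.5) after the differentiation. By (A.4), all the terms with $i\in\mathcal I$ vanish. Thus, for $\mathrm{Re}\,\alpha<\kappa-J-rm$,
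$$\sum_{t=0}^{rm}\int\Lambda_{J+t}\,P_t^\sharp\,d\pi_\alpha=\mathcal E(\alpha),\tag{A.8}$$
where
$$\mathcal E(\alpha)=\int\sum_{i\le q}l_i^J\phi_i\,\big[2(\nu+s)(1-w_i)-a\big]\,|W|^\nu\sum_{|\mathcal I|=r,\ i\notin\mathcal I}\ \prod_{u\in\mathcal I}g(l_i,w_u)^m\prod_{u\notin\mathcal I}w_u^s\,dX.$$

*The remainder is holomorphic beyond $\alpha^*$.* If $r=p$, then $\mathcal E=0$. Otherwise, put $s'=s-rm-J\ge s/2$, and let $\lambda'$ have $p-r$ parts equal to $s'$. We have $|g(l_i,w_u)|\le C/w_i$ and $l_i^{J/2}\le w_i^{-J}$. So, locally uniformly in $\alpha$, the integrand is bounded in modulus by
$$C\sum_{i\le q}l_i^{J/2}|\phi_i|\ |W|^{\mathrm{Re}\,\nu}\,\mathcal C_{\lambda'}(W).$$
Let $\alpha'=\mathrm{Re}\,\alpha$ and $\alpha_1<\alpha^*$. By (A.1), the inequality $Q_J\le2\Lambda_J$ and the Cauchy-Schwarz inequality, the integral of this bound is at most
$$C\int\Lambda_J^{1/2}\varpi^{s'}d\pi_{\alpha'}\le C\Big(\int\Lambda_J\,\varpi^s\,d\pi_{\alpha_1}\Big)^{1/2}\Big(\int\varpi^{2s'-s}\,d\pi_{2\alpha'-\alpha_1}\Big)^{1/2},$$
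provided that $2\alpha'-\alpha_1<\kappa$. The first factor is finite because $v_0=\varpi^s$, and the second by (4.2). Letting $\alpha_1$ approach $\alpha^*$, we see that $\mathcal E$ is holomorphic for $\mathrm{Re}\,\alpha<(\alpha^*+\kappa)/2$.

*Conclusion.* By Lemma A.2(a), the left side of (A.8) is holomorphic for $\mathrm{Re}\,\alpha<\alpha^*$. Hence (A.8) holds throughout that half-plane. It follows that
$$\sum_{t=0}^{rm}\int_{\mathcal R}\Lambda_{J+t}\,P_t^\sharp\,d\pi_\alpha$$
extends holomorphically to a neighbourhood of $\alpha^*$.

Apply Lemma A.1 on $\{0,\dots,rm\}\times\mathcal R$, with
$$d\xi=\Lambda_{J+t}\,v_t\,d\pi_0,\qquad Y=-\log|\Omega|,\qquad f=\frac{P_t^\sharp}{c_0v_t}.$$
The measure $\xi$ is positive because $\phi\in\mathcal D$, and $f$ satisfies the assumptions by Lemma A.2. Therefore the sum in (A.7) is finite for some $\alpha\in(\alpha^*,\kappa)$. This contradiction proves (A.7). $\square$
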